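# Bounded Context and Finite-State Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy is lost when a predictor with $S$ states is replaced by one that sees only the last $k$ symbols? Feder, Merhav and Gutman (1992) proved that on every binary sequence the loss is at most $\sqrt{\ln S/(2(k+1))}$ mistakes per symbol. We determine when this bound is tight and what replaces it when it is not.

For the worst $S$-state predictor, we find the loss up to a factor $1+o(1)$ as $S\to\infty$, uniformly in $k$. The classical bound is sharp, including its constant, exactly when $k/\ln S\to\infty$. For a fixed strongly connected predictor, we show that only four rates are possible: eventually zero, $e^{-\Theta(k)}$, $\Theta(1/k)$ and $\Theta(1/\sqrt k)$. A polynomial-time test on pairs of states decides which rate holds. Finally, a single bounded-context predictor that competes with all $S$-state predictors at once has optimal loss $(1+o(1))\sqrt{S\ln S/(2k)}$ when $S$ is large and $k\gg S\ln S$.

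## 1 Introduction

Sequence models keep track of the past in two basic ways. A recurrent model carries a state, which is small but can hold information indefinitely. An $n$-gram model or a sliding-window transformer rereads its last $k$ symbols and forgets everything older. A window cannot in general recover a state, since even the parity of the symbols seen so far depends on the entire history.

Predicting as well as a recurrent model is easier than recovering its state. If the state is useful for prediction, then recent symbols carry evidence about it. Feder, Merhav and Gutman (1992) made this precise without any statistical assumption. On every long binary sequence, the error rate of the best predictor with context length $k$ exceeds that of the best $S$-state predictor by at most
$$\sqrt{\frac{\ln S}{2(k+1)}}. \tag{1}$$
This inequality is the reason that Markov predictors attain the finite-state predictability of an individual sequence.

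To our knowledge, the tightness of (1) has been settled only in part. A construction of Sharan et al. (2018) matches it up to a constant factor when the number of states is large compared with the inverse of the target error. This leaves three questions. What is the true tradeoff between states and context? Which recurrent predictors actually need a context of order $1/\varepsilon^2$ to be matched within $\varepsilon$? How much more context is needed when the recurrent predictor is not known in advance?

### 1.1 Our Results

We call the largest excess error rate, over all sequences, the *context gap*. We prove the following results.

- We determine the gap of the worst $S$-state machine up to a factor $1+o(1)$, uniformly in $k$ **(Theorem 3.1)**. Our upper bound is strictly smaller than (1) for all $S\ge2$ and all $k$, and the two agree asymptotically when $k/\ln S\to\infty$. For two states we compute the gap exactly **(Theorem 3.2)**.

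- We classify all strongly connected machines over every finite alphabet. The gap is eventually zero, exponentially small, of order $1/k$, or of order $1/\sqrt k$ **(Theorem 4.2)**. All four cases occur. Each upper bound is attained by an explicit predictor that does not depend on the sequence.

- We find the sharp gap when one bounded-context predictor must compete with every $S$-state machine **(Theorem 5.1)**. For small errors and large $S$, not knowing the machine multiplies the required context by $(1+o(1))S$.

### 1.2 Related Work

**Finite-State and Markov Prediction.** Inequality (1) was extended to general losses by Merhav and Feder (1993). Cifuentes et al. (2026) generalize the underlying information bounds to richer models, including automata with quantum memory. Ziv and Merhav (2007) study predictors with variable context length. Our upper bound in Theorem 3.1 follows the argument of Feder, Merhav and Gutman, with Fano's inequality in place of Pinsker's.

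**Short Memory for Stochastic Sources.** The closest lower bound is due to Sharan et al. (2018). For each $\varepsilon$ and all sufficiently large $S$, they give an $S$-state hidden Markov model that needs context $\Omega(\ln S/\varepsilon^2)$ for $\ell_1$ error $\varepsilon$. Theorem 3.1 uses their randomly labeled cycle. Our analysis gives the sharp constant and also covers windows that wrap around the cycle many times.

For a fixed finite-state source, uncertainty about the state decays exponentially with the length of the observation (Travers and Crutchfield, 2011). The polynomial rates in Theorem 4.2 arise because the sequence may depend on $k$. The machines in the first case of that theorem are the definite automata of Perles, Rabin and Shamir (1963).

**Online Learning with Bounded Recall.** Schneider and Vodrahalli (2024) obtain bounded-recall learners by averaging over restart times, which we use in Lemma 2.1. Mohri et al. (2026) prove an impossibility result for bounded-context models from two sources with identical windows and opposite next symbols. They also obtain a positive result by averaging restarts of a procedure that follows a trusted model while controlling regret. Section 4 uses both techniques. The particular way in which we follow a trusted predictor is due to Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014).

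## 2 Model and Preliminaries

**Notation.** The alphabet $\Sigma$ has size $q\ge2$. Sections 3 and 5 take $q=2$. We write $x_{<t}=(x_1,\dots,x_{t-1})$ and use $\mathbb I[\cdot]$ for indicators. Entropies are in nats, and $h$ is the binary entropy. Full proofs appear in Appendix A.

### 2.1 Machines and Context Windows

A *machine* $A$ has a finite state set $Q$, a transition map $Q\times\Sigma\to Q$, and a prediction map $f:Q\to\Sigma$. We write $sw$ for the state reached from $s$ after reading the word $w$. Started at $s$, the machine makes
$$L_s(x)=\sum_{t=1}^T\mathbb I[f(sx_{<t})\ne x_t]$$
mistakes on $x\in\Sigma^T$.

A machine is *strongly connected* if every state can be reached from every other. It is *reduced* if for all $s\ne s'$ some word $w$ has $f(sw)\ne f(s'w)$. Merging equivalent states reduces a machine without changing its predictions.

A *$k$-context predictor* $g$ maps $\Sigma^k$ to distributions on $\Sigma$. Its expected number of mistakes is
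$$L_g(x)=\sum_{t=k+1}^T\bigl(1-g(x_t\mid x_{t-k},\dots,x_{t-1})\bigr).$$
The *context gap* of $A$ is
$$\Gamma_k(A)=\limsup_{T\to\infty}\ \max_{x\in\Sigma^T,\ s\in Q}\ \frac{\min_gL_g(x)-L_s(x)}{T}.$$
The minimum is attained by a deterministic $g$, and $\Gamma_k(A)$ is non-increasing in $k$. Let $\Gamma(S,k)$ be the largest gap of a binary machine with at most $S$ states. This is the quantity bounded by (1).

### 2.2 Upper Bounds from Blocks

A *block strategy* with length $n$ and lookback $b\in\{0,1\}$ cuts the sequence into blocks of $n$ symbols. Its prediction is a fixed function of the symbols seen in the current block and in the $b$ preceding blocks. We do not count its loss in the first $b$ blocks. A window does not reveal where blocks begin, but we can average over all alignments.

**Lemma 2.1.** *Let $r\ge0$. Suppose that a block strategy has loss at most $L_s(x)+rm+O(1)$ on every sequence $x$ of $m$ blocks, for every state $s$. Then, for $k=(b+1)n-1$, there is a $k$-context predictor $g$, depending only on the strategy, such that*
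$$L_g(x)\le L_s(x)+rT/n+O(1)\qquad\text{for all }x\in\Sigma^T\text{ and }s\in Q.$$
*The $O(1)$ terms do not depend on the sequence or its length.*

### 2.3 Lower Bounds from Episodes

A *faithful episode* of length $N$ consists of a random seed, a start state $s$ determined by the seed, and a random word $W\in\Sigma^N$. Let $\mu_t$ be the law of $W_t$ given the seed and $W_{<t}$. We require the machine's prediction $f(sW_{<t})$ to be a most likely symbol under $\mu_t$, for every $t$. The expected excess loss of a deterministic $k$-context predictor inside the episode is
$$G(g)=\sum_{t=k+1}^N\mathbb E\Bigl[\mu_t\bigl(f(sW_{<t})\bigr)-\mu_t\bigl(g(W_{t-k},\dots,W_{t-1})\bigr)\Bigr].$$
The quantity in brackets is always nonnegative.

**Lemma 2.2.** *Let $A$ be strongly connected, and let $\tau_A$ be the largest expected time to reach one state from another under uniformly random symbols. For every faithful episode,*
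$$\Gamma_k(A)\ge\frac{\min_gG(g)}{N+\tau_A}.$$
*In particular, $\Gamma_k(A)\ge0$.*

## 3 The Context Gap of the Worst Machine

For $\varepsilon\in[0,\frac12]$, let $\kappa(\varepsilon)=\ln2-h(\frac12-\varepsilon)$. Let $\psi$ be the inverse of $\kappa$ on $[0,\ln2]$, and set $\psi(R)=\frac12$ for $R>\ln 2$. The function $\psi$ is concave and non-decreasing. Since $2\varepsilon^2\le\kappa(\varepsilon)\le4\varepsilon^2$,
$$\tfrac12\sqrt R\le\psi(R)\le\sqrt{R/2}\qquad(0\le R\le\ln2). \tag{2}$$
The upper bound is strict for every $R>0$, and it is asymptotically tight exactly when $R\to0$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $S\ge2$ and $k\ge0$,*
$$\Bigl(1-\frac{C}{(\ln S)^{1/6}}\Bigr)\,\psi\Bigl(\frac{\ln S}{k+1}\Bigr)\ \le\ \Gamma(S,k)\ \le\ \psi\Bigl(\frac{\ln S}{k+1}\Bigr).$$

Thus, for fixed $\varepsilon\in(0,\frac12)$, the context needed to match every $S$-state machine within $\varepsilon$ is $(1+o(1))\ln S/\kappa(\varepsilon)$.

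The machine in the lower bound cycles through $S$ fixed predictions, each of which is correct with probability $\frac12+\varepsilon$. Every symbol supplies about $\kappa(\varepsilon)$ nats of evidence about the position in the cycle. We show that this evidence is almost useless for prediction until it totals nearly $\ln S$.

For two states, the gap has a closed form.

**Theorem 3.2.** *Let $n=k+1$ and $Y\sim\mathrm{Binomial}(n,\frac12)$. Then*
$$\Gamma(2,k)=\frac{\mathbb E|Y-n/2|}{n}\sim\frac1{\sqrt{2\pi k}}.$$

Since $\Gamma(S,k)$ is non-decreasing in $S$, the two theorems give $\Gamma(S,k)=\Theta\bigl(\min\{1,\sqrt{\ln S/(k+1)}\}\bigr)$, with absolute constants, for all $S\ge2$ and $k\ge0$.

## 4 The Context Gap of a Fixed Machine

A particular machine may have a much smaller gap than the worst one. What matters is whether two different states can both remain good explanations of a long window.

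The *pair graph* has vertex set $Q^2$. For each symbol $a$, it has an edge from $z=(s,s')$ to $za=(sa,s'a)$. This edge is *predicted* if $a\in\{f(s),f(s')\}$. The pair $z$ is *split* if $s\ne s'$, and it is a *conflict* if $f(s)\ne f(s')$. No edge leads from an unsplit pair to a split pair.

**Definition 4.1 (Twin Class).** A *twin class* is a nonempty set of split pairs that induces a strongly connected subgraph of the pair graph and has no predicted edge leaving it.

**Theorem 4.2.** *Let $A$ be a reduced, strongly connected machine over a finite alphabet. Exactly one of the following cases holds. The rates are as $k\to\infty$, with constants depending on $A$.*

1. *There is no cycle of split pairs. Then $\Gamma_k(A)=0$ for $k\ge|Q|^2$.*
2. *There is a cycle of split pairs, but no twin class. Then $\Gamma_k(A)=e^{-\Theta(k)}$.*
3. *There is a twin class, but no twin class contains a conflict. Then $\Gamma_k(A)=\Theta(1/k)$.*
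4. *Some twin class contains a conflict. Then $\Gamma_k(A)=\Theta(1/\sqrt k)$.*

*The case can be decided in time polynomial in $|Q|$ and $q$.*

**Example (The Four Rates).** Each case occurs for a small binary machine.

1. The machine that predicts the previous symbol merges every pair in one step.
2. The saturating counter has states $0,1,2,3$. It moves up on a 1 and down on a 0, staying put at the ends, and predicts 1 in states 2 and 3. It has the split cycle $(0,1)\to(1,2)\to(0,1)$. Following the first coordinate's prediction three times merges any pair, so there is no twin class.
3. Take states $\mathsf a,\mathsf b,\mathsf c$ that predict $0,0,1$. A 1 rotates them, $\mathsf a\to\mathsf b\to\mathsf c\to\mathsf a$. A 0 fixes $\mathsf a$ and $\mathsf b$ and sends $\mathsf c$ to $\mathsf a$. Then $\{(\mathsf a,\mathsf b)\}$ is a twin class, while every conflict can be merged along predicted edges.
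4. The two-state machine that predicts $0,1,0,1,\dots$ regardless of its input has a twin class consisting of two conflicts.

### 4.1 Lower Bounds from Twin Classes

A twin class carries a natural random walk: at each pair, emit a uniformly random symbol among those that stay in the class. Both coordinates predict optimally along this walk, so a window gives no reason to prefer either one.

In case 3, we run the walk until the window has forgotten which coordinate is the true state, and then leave the class to reach a conflict. This forces a constant expected number of extra mistakes every $O(k)$ symbols. In case 4, conflicts recur inside the class. We bias each of them toward the true state by order $1/\sqrt k$, which a window cannot reliably detect.

### 4.2 Upper Bounds from Pairs of States

Outside twin classes, a sequence that keeps two states apart must be predictable in a way that at least one of them misses. The next lemma turns this into a prediction rule that beats the average of the two states.

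**Lemma 4.3.** *Let $B$ be a set of split pairs that meets no twin class. There are constants $c\in(0,1]$ and $F\ge0$, a function $\Phi:Q^2\to[0,F]$, and distributions $p_z$ on $\Sigma$ such that, for all $z=(s,s')$ and $a\in\Sigma$,*
$$1-p_z(a)\le\frac{\mathbb I[f(s)\ne a]+\mathbb I[f(s')\ne a]}2-c\,\mathbb I[z\in B]+\Phi(z)-\Phi(za). \tag{3}$$

In case 3, we take $B$ to be the set of conflicts and run exponential weights over initial states. The saving $c$ pays for the usual second-order term of exponential weights, so a constant learning rate suffices.

> **Algorithm 1: Exponential weights over pairs**
>
> Set $\eta=c/(2+2F)$. At each time $t$:
>
> 1. Let $\pi_t(s)\propto\exp(-\eta L_s(x_{<t}))$ for $s\in Q$.
> 2. Predict $\sum_{s,s'}\pi_t(s)\pi_t(s')\,p_{(s,s')x_{<t}}$.

**Lemma 4.4.** *If no twin class contains a conflict, then on every word $x$, Algorithm 1 has loss at most $\min_sL_s(x)+F+\eta^{-1}\ln|Q|$.*

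In case 2, we take $B$ to be the set of all split pairs. Now even constant regret per block is too expensive. We estimate the state from the previous block and follow that estimate almost exactly, keeping exponentially small weight on the pair rules. If the next estimate is wrong, then some pair rule has beaten the machine by a linear margin in the current block. That gain pays for the next block.

> **Algorithm 2: Following an estimated state**
>
> Set $\eta=c/8$ and $\rho=e^{-\eta^2n}$, where $n$ is the block length. In each block:
>
> 1. Let $v$ be the previous block. Choose $s^*\in\arg\min_sL_s(v)$ by a fixed rule, and set $\hat s=s^*v$.
> 2. Give weight $1$ to the *base predictor*, which is the machine started at $\hat s$.
> 3. For each $z\in Q^2$, give weight $w_z=\rho$ to the predictor that outputs $p_{zu}$ after the block prefix $u$.
> 4. Predict each symbol with the weighted average of these predictors. If the base predictor then loses $\lambda_0$ and predictor $z$ loses $\lambda_z$, multiply $w_z$ by $1+\eta(\lambda_0-\lambda_z)$.

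**Lemma 4.5.** *If there is no twin class and $n\ge4F/c$, then Algorithm 2 satisfies the hypothesis of Lemma 2.1 with $b=1$ and $r=|Q|^2e^{-\eta^2n}/\eta$.*

## 5 The Context Gap of an Unknown Machine

The predictors above depend on the machine. A model that learns in context must instead use one rule against all machines. For binary sequences, define
$$\Gamma^{\mathrm{univ}}(S,k)=\inf_g\ \limsup_{T\to\infty}\ \max_{x,A,s}\ \frac{L_g(x)-L_s(x)}T,$$
where $A$ ranges over machines with at most $S$ states.

**Theorem 5.1.** *If $S\to\infty$ and $k/(S\ln S)\to\infty$, then*
$$\Gamma^{\mathrm{univ}}(S,k)=(1+o(1))\sqrt{\frac{S\ln S}{2k}}.$$

The upper bound follows by counting machines. For the lower bound, varying the prediction map alone is not enough, since it holds only $S$ bits. We store the unknown information in the transitions, as in lower bounds on the VC dimension of automata (Ishigami and Tani, 1997). The machine reads an address, follows a pointer, and predicts a long codeword. This creates nearly $S$ independent prediction problems, each with $S^{1-o(1)}$ candidates.

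## A Omitted Proofs

### A.1 Proof of Lemma 2.1

For $j=0,\dots,n-1$, compute the prediction that the strategy would make if exactly $j$ symbols of the current block had been seen. This uses the last $bn+j\le k$ symbols. Let $g$ be the average of these $n$ predictions.

Loss is linear in the prediction. Hence, up to $O(n)$ boundary terms, $L_g(x)$ is the average loss of the strategy over the $n$ alignments of the blocks. For each alignment, apply the hypothesis to its complete blocks, using the state that the machine occupies when the first of them begins. There are at most $T/n$ such blocks. ∎

### A.2 Proof of Lemma 2.2

Generate an infinite sequence by repeating the following cycle. Draw a fresh seed, emit uniform symbols until the machine reaches the episode's start state, and then emit the episode's word.

Let $s_t$ be the machine's state at time $t$, and let $\mu_t$ be the law of $x_t$ given everything drawn earlier. The prediction $f(s_t)$ is always a most likely symbol. Thus, for a deterministic $g$,
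$$\gamma_t=\mu_t(f(s_t))-\mu_t\bigl(g(x_{t-k},\dots,x_{t-1})\bigr)\ge0.$$
Apart from the first $k$ steps, $L_g-L_{s_1}-\sum_t\gamma_t$ is a martingale with bounded increments. It is therefore $o(T)$ almost surely.

Keep only the terms $\gamma_t$ at positions $k+1,\dots,N$ of episodes. Their sums over different episodes are independent and identically distributed, with mean $G(g)$. The connecting stretches have conditional mean length at most $\tau_A$ and uniformly bounded conditional second moments. So almost surely at least $(1-o(1))T/(N+\tau_A)$ cycles finish by time $T$, and
$$\liminf_{T\to\infty}\frac{L_g-L_{s_1}}T\ge\frac{G(g)}{N+\tau_A}.$$
There are finitely many deterministic $g$, so one sequence satisfies this for all of them. ∎

### A.3 Proof of Theorem 3.1

**Upper bound.** Suppose a bit $X$ has Bayes error $p\le\frac12$, and some function of a random variable $V$ predicts it with error $d<p$. By Fano's inequality and the concavity of $h$,
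$$I(X;V)\ge h(p)-h(d)\ge h(\tfrac12)-h\bigl(\tfrac12-(p-d)\bigr)=\kappa(p-d).$$
Therefore $p-d\le\psi(I(X;V))$. This also holds when $d\ge p$.

Fix a machine, a start state $s$ and a sequence $x\in\{0,1\}^T$. Draw $t$ uniformly from $\{1,\dots,T-k\}$. Let $V$ be the state at time $t$, and let $X_j=x_{t+j}$ for $0\le j\le k$.

Every function of $X_0,\dots,X_{j-1}$ predicts $X_j$ with error at least $\min_gL_g(x)/T-O(k/T)$. The machine's prediction of $X_j$ is a function of $V,X_0,\dots,X_{j-1}$, and has error at most $L_s(x)/T+O(k/T)$. Apply the preceding inequality conditionally on $X_0,\dots,X_{j-1}$. Since $\psi$ is concave,
$$\frac{\min_gL_g(x)-L_s(x)}T\le\psi\bigl(I(X_j;V\mid X_0,\dots,X_{j-1})\bigr)+O(k/T).$$
These $k+1$ mutual informations sum to at most $H(V)\le\ln S$. Choose the smallest and let $T\to\infty$.

**A mixture lemma.** For the lower bound, identify the alphabet with $\{\pm1\}$. We use the following soft-covering estimate, of the kind studied by Han and Verdú (1993).

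**Lemma A.1.** *Let $y^1,\dots,y^J\in\{\pm1\}^n$. Let $0<\varepsilon<\frac12$ satisfy $n\kappa(\varepsilon)\le\ln J$, and put $\theta=2\varepsilon$. Let $P_i$ be the product law with mean $\theta y^i$, let $\bar P$ be the average of the $P_i$, and let $U$ be the uniform law. Then $n\theta^2\le2\ln J$, and*
$$\mathrm{KL}(\bar P\|U)\le\sqrt{2\ln J}+\ln2+\ln(1+\Lambda),\qquad\text{where }\Lambda=\frac1{J^2}\sum_{i\ne j}\prod_{t}(1+\theta^2y^i_ty^j_t).$$

*Proof.* The first claim follows from $\kappa(\varepsilon)\ge\theta^2/2$. Let $Z_i=dP_i/dU$. Since $\ln(a+b)\le\ln(1+a)+\ln(1+b)$,
$$\mathrm{KL}(\bar P\|U)\le\frac1J\sum_i\mathbb E_{P_i}\ln\Bigl(1+\frac{Z_i}J\Bigr)+\frac1J\sum_i\mathbb E_{P_i}\ln\Bigl(1+\frac1J\sum_{j\ne i}Z_j\Bigr).$$
We have $\mathbb E_{P_i}Z_j=\prod_t(1+\theta^2y^i_ty^j_t)$. By Jensen's inequality, the second term is at most $\ln(1+\Lambda)$.

Under $P_i$, the variable $\ln Z_i$ has mean $n\kappa(\varepsilon)\le\ln J$ and variance $n(1-\theta^2)\operatorname{artanh}^2\theta\le n\theta^2$. The first term is therefore at most
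$$\ln2+\mathbb E_{P_i}(\ln Z_i-\ln J)_+\le\ln2+\sqrt{2\ln J}.\qquad∎$$

**Lower bound.** If $S\ge2^{k+1}$, repeat a de Bruijn cycle of order $k+1$. A cyclic machine makes no mistakes on it, while every $k$-context predictor has error rate $\frac12$. So assume $R=\ln S/(k+1)<\ln2$. By enlarging $C$, we may also assume $S\ge3$. Set
$$\eta=(\ln S)^{-1/6},\qquad n=k+\lceil\eta(k+1)\rceil,\qquad\varepsilon=(1-\eta)\psi(R).$$
Then $n\le(1+\eta)(k+1)$. Convexity gives $\kappa(\varepsilon)\le(1-\eta)R$, so $n\kappa(\varepsilon)\le\ln S$.

The machine has states $\mathbb Z_S$. In state $i$ it predicts a label $y_i$ and moves to $i+1$, regardless of the input. We apply Lemma A.1 to the $S$ words $(y_{i+t})_{0\le t<n}$.

To bound $\Lambda$, choose the labels independently and uniformly. Fix $i\ne j$, and let $\sigma_t=y_{i+t}y_{j+t}$. Any $\lfloor S/2\rfloor$ consecutive $\sigma_t$ are independent uniform signs. Indeed, the product over a nonempty subset of them has mean zero unless that subset, viewed in $\mathbb Z_S$, is invariant under adding $j-i$. An invariant subset contains a coset of a nontrivial subgroup, and such a coset does not fit in $\lfloor S/2\rfloor$ consecutive residues.

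If $n\le\lfloor S/2\rfloor$, it follows that $\mathbb E\prod_t(1+\theta^2\sigma_t)=1$. Otherwise, split the indices into $m\le6n/S$ intervals of length at most $\lfloor S/2\rfloor$. Hölder's inequality across these intervals gives
$$\mathbb E\prod_t(1+\theta^2\sigma_t)\le\mathbb Ee^{\theta^2\sum_t\sigma_t}\le\cosh(m\theta^2)^{n/m}\le e^{nm\theta^4/2}\le e^{12(\ln S)^2/S}\le e^7.$$
Hence some labeling has $\Lambda\le e^7$. For that labeling,
$$K:=\mathrm{KL}(\bar P\|U)\le\sqrt{2\ln S}+8.$$

Start the machine at a uniform state, and let each symbol independently agree with its prediction with probability $\frac12+\varepsilon$. The resulting process $X_0,X_1,\dots$ is stationary. So the numbers
$$d_j=\ln2-H(X_j\mid X_0,\dots,X_{j-1})$$
are nonnegative and non-decreasing. Since $\sum_{j<n}d_j=K$, we get $d_k\le K/(n-k)\le K/(\eta(k+1))$.

By Pinsker's and Jensen's inequalities, every $k$-context predictor has error probability at least $\frac12-\sqrt{d_k/2}$. A single run visits all phases equally often. By the law of large numbers, the empirical error rates of the machine and of all deterministic $k$-context predictors converge almost surely to their error probabilities. Using (2),
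$$\Gamma(S,k)\ge\varepsilon-\sqrt{d_k/2}\ge\psi(R)\Bigl(1-\eta-\sqrt{\frac{2K}{\eta\ln S}}\Bigr).$$
Both subtracted terms are $O((\ln S)^{-1/6})$. ∎

### A.4 Proof of Theorem 3.2

**Upper bound.** In each block of length $n$, treat the two possible initial states as experts and use the strategy of Cover (1965), which we recall. Let $V_m(d)=\frac12\mathbb E|d+\xi_1+\dots+\xi_m|$, where the $\xi_i$ are independent uniform signs. Suppose expert 2 has made $d$ more mistakes than expert 1, and $m$ rounds remain after the current one. Follow expert 1 with probability
$$\tfrac12+\tfrac12\bigl(V_m(d+1)-V_m(d-1)\bigr).$$

Let $d'$ be the updated difference. The learner's loss in this round, minus the experts' average loss, is at most $V_{m+1}(d)-V_m(d')$. This is an equality if $d'=d\pm1$, and follows from convexity if $d'=d$. Since $V_0(d)=|d|/2$, summing shows that the regret in a block is at most $V_n(0)=\mathbb E|Y-n/2|$. Apply Lemma 2.1 with $b=0$.

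**Lower bound.** Use the machine that alternates its prediction regardless of the input. Draw its initial state uniformly. Independently draw a uniform word in $\{0,1\}^n$, and complement it if more than half its entries are ones. Repeat the resulting word periodically, and let it specify the times at which the machine is wrong.

This error word has an exchangeable law, and complementing it with probability $\frac12$ makes it uniform. The random initial state applies exactly such a complementation to the symbols. Hence any $n$ consecutive symbols are uniformly distributed. The machine's expected error rate is $\frac12-\mathbb E|Y-n/2|/n$.

Now concatenate equally long runs, one for each of the $2^{n+1}$ random choices. At most one extra symbol before each run sets the machine's state. As the runs grow, all words of length $k+1$ become equally frequent, so every $k$-context predictor has error rate tending to $\frac12$. ∎

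### A.5 Proof of Lemma 4.3

Let $m_z$ be the average of the point masses at $f(s)$ and $f(s')$. Consider the linear program that maximizes $c$, over $c\in\mathbb R$, real functions $\Phi$ and distributions $p_z$, subject to
$$p_z(a)-m_z(a)+\Phi(z)-\Phi(za)\ge c\,\mathbb I[z\in B]\qquad\text{for all }z,a.$$
These constraints are (3). They are feasible with $c=0$, $\Phi=0$ and $p_z=m_z$. If some $c>0$ is feasible, we decrease it to at most 1 and add a constant to $\Phi$ to finish the proof.

Otherwise, the optimum is zero. By strong duality, there is a nonnegative circulation $y(z,a)$ on the edges of the pair graph with
$$\sum_{z\in B}\sum_ay(z,a)=1,\qquad\sum_z\Bigl(\max_ay(z,a)-\sum_am_z(a)y(z,a)\Bigr)=0.$$
Every term of the second sum is nonnegative, so every term is zero. Thus, at each pair, the predicted edges carry the largest flow.

Every edge with positive flow lies on a cycle of such edges. Consider the graph of positive-flow edges, and take the strongly connected component of a pair in $B$ with positive outflow. No positive-flow edge leaves this component, so no predicted edge does. It contains a split pair and is strongly connected, so all of its pairs are split. It is therefore a twin class that meets $B$, a contradiction. ∎

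### A.6 Proof of Lemma 4.4

Draw $s,s'$ independently from $\pi_t$, and let $z=(s,s')x_{<t}$. Define
$$\lambda_t=\Pr[f(sx_{<t})\ne x_t],\qquad D_t=\Pr[z\text{ is a conflict}],\qquad\Psi_t=\mathbb E\,\Phi(z).$$
If exactly one of the two copies is wrong, then $z$ is a conflict. Hence $2\lambda_t(1-\lambda_t)\le D_t$. Averaging (3) bounds the algorithm's loss at time $t$ by
$$\lambda_t-cD_t+\Psi_t-\mathbb E\,\Phi(zx_t). \tag{4}$$

Let $\eta'=1-e^{-\eta}\le\eta\le\frac12$. The total variation distance between $\pi_t$ and $\pi_{t+1}$ is
$$\frac{\eta'\lambda_t(1-\lambda_t)}{1-\eta'\lambda_t}\le\eta D_t.$$
The distance between the corresponding laws of pairs is at most twice this. Therefore $\mathbb E\,\Phi(zx_t)\ge\Psi_{t+1}-2\eta FD_t$.

Let $M_t=-\eta^{-1}\ln(1-\lambda_t+\lambda_te^{-\eta})$. Applying $e^u\le1+u+u^2$ for $|u|\le1$ to the centered loss gives
$$\lambda_t\le M_t+\eta\lambda_t(1-\lambda_t)\le M_t+\eta D_t/2.$$
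Since $\eta(\frac12+2F)\le c$, expression (4) is at most $M_t+\Psi_t-\Psi_{t+1}$. The differences of $\Psi_t$ sum to at most $F$, and
$$\sum_tM_t=-\frac1\eta\ln\Bigl(\frac1{|Q|}\sum_se^{-\eta L_s(x)}\Bigr)\le\min_sL_s(x)+\frac{\ln|Q|}\eta.\qquad∎$$

### A.7 Proof of Lemma 4.5

**One block.** Let $L_{\rm alg}$, $L_0$ and $L_z$ be the losses within a block of the algorithm, the base predictor and predictor $z$. The total weight $W=1+\sum_zw_z$ starts at $1+|Q|^2\rho=1+\eta r$. In a round where the algorithm loses $\lambda_{\rm alg}$, it is multiplied by $1+\eta(\lambda_0-\lambda_{\rm alg})$. So at the end of the block,
$$\ln W\le\eta r+\eta(L_0-L_{\rm alg}).$$
We also have $W\ge1$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$\ln W\ge\ln w_z\ge\eta(L_0-L_z)-2\eta^2n.$$
Together these give
$$L_{\rm alg}\le L_0+r,\qquad L_{\rm alg}\le L_z+2\eta n+r. \tag{5}$$

Let $v$ be the block and let $z=(s,s')$. If $sv\ne s'v$, then the pair is split throughout the block. Summing (3) therefore gives
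$$L_z\le\tfrac12\bigl(L_s(v)+L_{s'}(v)\bigr)+F-cn\,\mathbb I[sv\ne s'v]. \tag{6}$$

**All blocks.** Let $s_j$ be the machine's true state at the start of block $j$. Let $\hat s_j$ be the algorithm's estimate, and put $e_j=\mathbb I[\hat s_j\ne s_j]$. Let $R_j$ be the algorithm's loss in block $j$ minus the machine's loss. Set $K=2\eta n+F$, so that $K\le cn/2$. We have three bounds.

- If $e_j=0$, the base predictor is the machine, and (5) gives $R_j\le r$.
- Applying (5) and (6) with $z=(s_j,s_j)$ always gives $R_j\le r+K$.
- Suppose $e_{j+1}=1$, and let $s^*$ be the best initial state chosen for block $j$. Its loss on that block is at most that of $s_j$, and the two states have not merged by the end of it. Applying (5) and (6) with $z=(s_j,s^*)$ gives $R_j\le r+K-cn\le r-K$.

In every case, $R_j\le r+K(e_j-e_{j+1})$. Summing over $m$ blocks gives excess loss at most $rm+K$. ∎

### A.8 Proof of Theorem 4.2

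Every twin class contains a cycle, so the four cases are exclusive and exhaustive.

**Upper bounds.** In case 1, every word of length $|Q|^2$ merges all pairs. The window then determines the state, so $\Gamma_k(A)\le0$.

In case 2, combine Lemmas 4.5 and 2.1 with $n=\lfloor(k+1)/2\rfloor$. In case 3, restart Algorithm 1 every $k+1$ symbols, and combine Lemmas 4.4 and 2.1.

For case 4, recall that exponential weights with $J$ experts and losses in $[0,1]$ has regret at most $\sqrt{(n/2)\ln J}$ over $n$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Use one expert for each initial state, and apply Lemma 2.1 with $n=k+1$.

**Lower bounds in cases 1 and 2.** Lemma 2.2 gives $\Gamma_k(A)\ge0$, which completes case 1.

In case 2, go around a split cycle for at least $k$ steps and then read a word that distinguishes the two states. Such a word exists because $A$ is reduced. The last $k$ steps of this path give a pair $(s^1,s^2)$ and a word $w\in\Sigma^k$ for which $(s^1,s^2)w$ is a conflict.

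Define an episode whose seed is a uniform $i\in\{1,2\}$. It starts at $s^i$, emits $k$ uniform symbols, and then emits the machine's prediction. This episode is faithful. With probability $q^{-k}$ the window equals $w$, and then any $g$ is wrong with probability at least $\frac12$. By Lemma 2.2,
$$\Gamma_k(A)\ge\frac{q^{-k}}{2(k+1+\tau_A)}.$$

**The twin walk.** Let $\mathcal T$ be a twin class. For $z\in\mathcal T$, let $\Sigma_z=\{a:za\in\mathcal T\}$. This set contains the predictions of both coordinates of $z$. The *twin walk* emits a uniform symbol $a\in\Sigma_z$ and moves to $za$. It is irreducible, so it has a stationary law $\nu$ with full support on $\mathcal T$.

In both remaining cases, the seed consists of $z=(z^1,z^2)\sim\nu$ and an independent uniform $i\in\{1,2\}$. The start state is $z^i$.

**Lower bound in case 3.** Fix $z_*\in\mathcal T$ and a word $u$ for which $z_*u$ is a conflict. The episode runs the twin walk from $z$ for $k$ steps, emits $|u|$ uniform symbols, and finally emits the machine's prediction. It is faithful.

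The path of pairs and all symbols before the last are independent of $i$. With probability at least $\nu(z_*)q^{-|u|}$, the pair before the last symbol is a conflict. On that event, $g$ is wrong with probability at least $\frac12$. Hence
$$\Gamma_k(A)\ge\frac{\nu(z_*)q^{-|u|}}{2(k+|u|+1+\tau_A)}=\Omega(1/k).$$

**Lower bound in case 4.** Choose $\mathcal T$ to contain a conflict, and let $\beta>0$ be the $\nu$-probability of conflicts. Set $\varepsilon=\beta/(6q\sqrt k)$. The episode runs the twin walk for $2k$ steps with one change: at each conflict, probability $\varepsilon$ is moved from the prediction of coordinate $3-i$ to that of coordinate $i$. This episode is faithful. At a conflict, the machine's prediction is more likely than any other symbol by at least $\varepsilon$.

Let $P^i$ be the law of $(z,W)$ given $i$, and let $P^0$ be its law under the unmodified walk. With $\alpha=1/|\Sigma_z|$, the divergence contributed by a step at a conflict $z$ is
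$$-\alpha\ln(1-\varepsilon^2/\alpha^2)\le2q\varepsilon^2.$$
Thus $\mathrm{KL}(P^0\|P^i)\le4kq\varepsilon^2$. By Pinsker's inequality, $P^0$ and $P^i$ are within $\beta/4$ in total variation.

Fix $g$ and a time $t\in\{k+1,\dots,2k\}$. Let $\mathcal E_i$ be the event that the current pair is a conflict and $g$ disagrees with coordinate $i$. At a conflict, $g$ disagrees with at least one coordinate, so $P^0(\mathcal E_1)+P^0(\mathcal E_2)\ge\beta$. It follows that
$$P^1(\mathcal E_1)+P^2(\mathcal E_2)\ge\beta/2.$$
Each of these $k$ times therefore contributes at least $\varepsilon\beta/4$ to $G(g)$, and
$$\Gamma_k(A)\ge\frac{k\varepsilon\beta}{4(2k+\tau_A)}=\Omega(1/\sqrt k).$$

**Deciding the case.** We use the standard computation of end components (de Alfaro, 1997). Start with all split pairs. Repeatedly compute the strongly connected components of the remaining graph, and delete every pair that has a predicted edge leaving its component.

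A twin class always stays inside one component, so none of its pairs is deleted. When the process stops, every remaining component is a twin class. There are at most $|Q|^2$ rounds of deletion. It remains only to check whether any pair or any conflict survives, and whether the split pairs contain a cycle. ∎

### A.9 Proof of Theorem 5.1

**Upper bound.** A machine with a start state computes a function from words to predictions. The same function is computed by its reachable part, with states $1,\dots,m$ for some $m\le S$ and start state 1. The $(m-1)!$ relabelings of the other states give distinct machines. So the number of such functions is at most
$$\sum_{m\le S}\frac{2^mm^{2m}}{(m-1)!}=e^{S\ln S+O(S)}.$$
Run exponential weights over these functions in blocks of length $k+1$, and apply Lemma 2.1.

**The machines.** For the lower bound, use the alphabet $\{\pm1\}$. Fix $\eta\in(0,\frac14)$ and set
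$$\gamma=\eta^3,\qquad\ell=\lceil4\gamma^{-2}\ln S\rceil,\qquad J=\lfloor\eta S/\ell\rfloor,\qquad M=\lfloor(1-\eta)S\rfloor.$$
Then $\ln J\sim\ln S$. Two random words in $\{\pm1\}^\ell$ have inner product above $\gamma\ell$ with probability at most $e^{-\gamma^2\ell/2}\le S^{-2}$. Hence there are $J$ codewords whose pairwise inner products are all at most $\gamma\ell$.

Take a full binary tree with $M$ leaves, called *addresses*, and depth at most $\lceil\log_2M\rceil$. Its $M-1$ internal nodes are states. Each follows the input down the tree and predicts a branch that contains at least half of its leaves.

For each codeword, add a chain of $\ell$ states. The chain predicts that codeword, advances regardless of the input, and then returns to the root. A table $\phi:[M]\to[J]$ specifies which chain is entered at each address. The machine has at most $M-1+J\ell\le S$ states.

**The sequence.** Let $\bar r=\lceil k/\ell\rceil/M$, which tends to infinity. Set
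$$r=\lceil(1+\eta)\bar r\rceil,\qquad r'=r+\lceil\eta r\rceil,\qquad n=r'\ell,\qquad\varepsilon=\psi\bigl((\ln J)/n\bigr).$$
Since $n\sim(1+\eta)^2k/M$ and $(\ln J)/n\to0$,
$$\varepsilon\sim\frac{\sqrt{1-\eta}}{1+\eta}\sqrt{\frac{S\ln S}{2k}}. \tag{7}$$

Draw $\phi$ uniformly and generate the sequence in segments. Each segment consists of the path to a fresh uniform address $a$, followed by a noisy copy of codeword $\phi(a)$. Each symbol of the copy is independently correct with probability $\frac12+\varepsilon$. Given $\phi$ and the past, the machine always predicts a most likely symbol. So every step contributes nonnegative expected excess loss to any fixed $g$.

**Learning one codeword.** Consider $r'$ noisy copies of a uniformly chosen codeword. Apply Lemma A.1 to the codewords repeated $r'$ times. We have $\Lambda\le e^{\theta^2\gamma n}\le J^{2\gamma}$, so $\mathrm{KL}(\bar P\|U)\le3\gamma\ln J$ for large $S$.

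Let $d_j$ be $\ell\ln2$ minus the entropy of the $j$th copy given the earlier copies. By exchangeability, $d_j$ is non-decreasing. These nonnegative numbers sum to $\mathrm{KL}(\bar P\|U)$, so
$$d_{r+1}\le\frac{3\gamma\ln J}{\eta r}.$$
Consider a predictor that has seen at most $r$ earlier copies and predicts the next copy symbol by symbol. By the chain rule and Pinsker's and Jensen's inequalities, its average success probability exceeds $\frac12$ by at most
$$\sqrt{\frac{d_{r+1}}{2\ell}}\le\varepsilon\sqrt{\frac{12\gamma}{\eta}}\le4\eta\varepsilon. \tag{8}$$
Here we used $\ln J=n\kappa(\varepsilon)\le4n\varepsilon^2$ and $n\le2r\ell$.

**The excess loss.** A window meets at most $\lceil k/\ell\rceil$ earlier segments. Reveal that many earlier segments in full to the predictor, together with the part of the current segment seen so far. Only segments with the current address carry information about the current codeword. Their number is binomial with mean at most $\bar r$, and exceeds $r$ with probability $o(1)$.

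When the number is at most $r$, (8) applies, because the addresses are independent of the table and the noise. Otherwise, the expected excess loss is still nonnegative. Each segment therefore contributes expected excess loss at least $(1-4\eta-o(1))\ell\varepsilon$.

A segment has length at most $\ell+\lceil\log_2S\rceil\le(1+\eta)\ell$. The maximum over machines and sequences is at least the expectation, and the first $k$ symbols are negligible as $T\to\infty$. Hence
$$\Gamma^{\mathrm{univ}}(S,k)\ge\frac{1-4\eta-o(1)}{1+\eta}\,\varepsilon.$$
Substitute (7) and let $\eta\to0$. ∎
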